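# Minimax-Optimal Policy Iteration for Continuous-time Linear Quadratic Regulation under Large Unknown Smooth Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the continuous-time linear quadratic regulator (LQR) can be learned when the unknown disturbance in the dynamics is not small. The learner applies an input of limited energy on a fixed time window and receives $N$ state samples in Gaussian sensor noise. The disturbance is any function in a Sobolev ball of order $s$ and arbitrary radius, fixed before the experiment. For a controllable plant with controllability index $\nu$, positive definite weights and $s>\nu-1/2$, the local minimax excess cost is shown to decay as $N^{-(2s+1-2\nu)/(2s+3)}$. Its exact asymptotic constant is given by a finite-dimensional convex program. The lower bound covers all adaptive randomized experiments. An off-policy policy iteration algorithm with random-phase probing attains the rate without a nominal model, and approaches the constant when tuned to one. The minimax excess cost is of order $1/\log N$ at $s=\nu-1/2$ and does not vanish for smaller $s$.

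## I. INTRODUCTION

Policy iteration solves an optimal control problem by alternately evaluating and improving a feedback law. For the continuous-time LQR problem it is Kleinman's algorithm [1], and its off-policy version [2] needs only one input/state trajectory recorded on a finite window. A recorded trajectory, however, also contains the response to disturbances that nobody has measured.

Pang, Bian and Jiang [3] proved that Kleinman's algorithm is locally input-to-state stable with respect to evaluation errors. They deduced that the algorithm of [2] returns a nearly optimal gain if the disturbance is small enough. The admissible size depends on the required accuracy, whereas the actual size is outside the designer's control. This leaves a basic question: when the disturbance has a fixed and possibly large size, how close to the optimal controller can any method get, and by which experiment?

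Several lines of work bear on this question. Small-disturbance input-to-state stability is established for policy gradient methods in [4]. The exact learning scheme of [5] uses a record of the exogenous input. Bounded deterministic disturbances are handled in [6], [7] through the set of models consistent with the data. For white process noise, finite-sample bounds for continuous-time policy iteration are given in [8], and fundamental limits are derived in discrete time in [9]–[11]. In [11] the controllability index governs the dependence on the dimension. Random inputs are known to average out arbitrary noise that is independent of them, as the length of the experiment grows [12], [13]. These results do not give the optimal accuracy on a fixed window, where more samples do not bring new realizations of the disturbance.

In this paper, we answer the question for disturbances in a Sobolev ball that do not depend on the learner's random choices. Firstly, for $s>\nu-1/2$ we find the local minimax excess cost up to a factor tending to one. Here the controllability index enters the exponent of the rate. Secondly, we find its order for every other $s\ge0$, and show that deterministic probing signals cannot attain the optimal exponent. Thirdly, we construct an off-policy algorithm that approaches the limit with $O(\log\log N)$ policy updates, all of them stabilizing with high probability.

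The proofs use several classical ideas. Gaussian priors that are least favorable on an ellipsoid are due to Pinsker [14]. That randomization reduces a power-limited adversary to Gaussian noise is known for communication channels [15]. Our duality argument follows the pattern of optimal recovery [16] and optimal design [17]. We also use random-phase multisines [18], instrumental variables [19] and the van Trees method [20], which was applied to LQR in [10].

Section II formulates the problem. Section III states the minimax results, and Section IV presents the algorithm. Section V solves an example in closed form, and Section VI concludes. All proofs are in the Appendix.

**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm. $X^H$ is the conjugate transpose and $X^\dagger$ the Moore–Penrose inverse of $X$. We write $\mathrm i=\sqrt{-1}$, $a_+=\max(a,0)$, $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$. For $f$ on $\mathbb R$, the norm of the Sobolev space $H^q$ is given by
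$$\|f\|_q^2=\frac1{2\pi}\int\langle\omega\rangle^{2q}|\hat f(\omega)|^2d\omega .$$
For $f$ on $[0,T]$, $\|f\|_q$ is the least norm of an extension to $\mathbb R$. Further, $(f,g)=\int_0^Tf^Tg\,dt$ and $\mathcal If(t)=\int_0^tf$. The closed ball of radius $\delta$ about $\theta$ is $\mathcal B_\delta(\theta)$. The symbols $c,C$ denote positive constants independent of $N$, and $a_N\asymp b_N$ means $cb_N\le a_N\le Cb_N$ for large $N$.

## II. PROBLEM FORMULATION AND PRELIMINARIES

A plant is a matrix $\theta=[A,B]$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. If it is controllable, its *controllability index* is the least $\nu$ for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. Fix weights $Q\succ0$ and $R\succ0$. If $A_K=A-BK$ is Hurwitz, the cost matrix $P_K$ of the gain $K$ solves
$$A_K^TP_K+P_KA_K+Q+K^TRK=0. \tag{1}$$
Let $P^*(\theta)$ be the optimal cost matrix and $K^*(\theta)=R^{-1}B^TP^*(\theta)$ the optimal gain. The *excess cost* is
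$$\mathcal E(K,\theta)=\operatorname{tr}(P_K-P^*),$$
with $\mathcal E=\infty$ if $K$ is not stabilizing.

**Procedure 1 (Kleinman's Policy Iteration).** Start from a stabilizing gain $K_1$. For $i=1,2,\dots$, solve (1) with $K=K_i$ and set $K_{i+1}=R^{-1}B^TP_{K_i}$.

**Theorem 1 ([1]).** *For a controllable plant, every $K_i$ in Procedure 1 is stabilizing, and $K_i\to K^*$.*

Now let $\theta$ be unknown. Fix $T,L,\rho,\sigma>0$ and $s\ge0$. The data come from one experiment on $[0,T]$:
$$\dot x=Ax+Bu+w,\quad x(0)=x_0,\qquad y_l=x(t_l)+\sigma e_l,\quad l=1,\dots,N. \tag{2}$$
Here $t_l=lT/N$, and the $e_l$ are independent standard Gaussian vectors. The unknown deterministic pair $(x_0,w)$ is *admissible* if $|x_0|\le L$ and $\|w\|_s\le L$.

A *learner* has a random seed independent of $(e_l)$. It chooses $u$ on $(t_{l-1},t_l]$ as a measurable function of the seed and of $y_1,\dots,y_{l-1}$. The bound $\int_0^T|u|^2dt\le\rho^2$ must hold for all seeds and observations. At time $T$ the learner returns a gain $\hat K$. Its *risk* on a set $\mathcal K$ of plants is
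$$\sup_{\theta\in\mathcal K}\ \sup_{(x_0,w)\text{ admissible}}\mathbb E\min\{1,\mathcal E(\hat K,\theta)\}.$$
Let $\mathcal R_N(\mathcal K)$ be the infimum of the risk over all learners.

**Problem 1.** How does $\mathcal R_N$ behave near a given plant as $N\to\infty$, and can policy iteration attain it?

**Remark 1.** No relation between $L$ and $\rho$ is assumed, so the disturbance may be much stronger than the input. It may also enter every state equation. In exchange, and unlike in [3], it has a prescribed smoothness and cannot react to the seed or to the sensor noise.

## III. MINIMAX ANALYSIS OF LEARNING UNDER DISTURBANCES

Fix a controllable plant $\theta_0=[A,B]$ with index $\nu$. Define the noise intensity $\varepsilon$, a frequency $\Omega_N$ and a rate $\kappa_N$ by
$$\varepsilon=\frac{\sigma^2T}{N},\qquad \Omega_N=\Big(\frac{\pi L^2}{T\varepsilon}\Big)^{\frac1{2s+3}},\qquad \kappa_N=\frac{\varepsilon\,\Omega_N^{2\nu+2}}{\rho^2}\asymp N^{-\frac{2s+1-2\nu}{2s+3}}. \tag{3}$$

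We first describe the perturbations of the plant that are hardest to detect. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $[B,\dots,A^{\nu-2}B]$, with $\Pi=I$ if $\nu=1$. The matrix $\Pi A^{\nu-1}B$ has the same range as $\Pi$. Hence $J=(\Pi A^{\nu-1}B)^\dagger$ satisfies
$$JA^jB=0\quad(0\le j\le\nu-2),\qquad \Pi A^{\nu-1}BJ=\Pi,\qquad \Pi'J=J, \tag{4}$$
where $\Pi'=JA^{\nu-1}B$ is an orthogonal projector. For any $U\in\mathbb R^{n\times m}$, replacing $A$ by $A+UJ$ leaves $B,AB,\dots,A^{\nu-1}B$ unchanged.

Next we measure the effect of such a perturbation on the optimal gain. With $A_*=A-BK^*$, let $Y$ and $\dot P_U$ solve
$$A_*Y+YA_*^T+I=0,\qquad A_*^T\dot P_U+\dot P_UA_*+(UJ)^TP^*+P^*UJ=0 .$$
Writing $DK^*$ for the derivative of $K^*$ at $\theta_0$, put
$$\mathcal L(U)=R^{-1/2}B^T\dot P_UY^{1/2}=R^{1/2}\,DK^*[UJ,0]\,Y^{1/2}. \tag{5}$$
Let $E_1,\dots,E_r$ be an orthonormal basis of the range of $\mathcal L$. Let $\mathbb V$ be the space of real matrices $V=[V_0,\dots,V_\nu]$ with $n\times m$ blocks. For $V\in\mathbb V$ and $\lambda>0$, define
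$$\ell_a(V)=\operatorname{tr}\big(E_a^T\mathcal L(V_\nu)\big),\qquad X_V(\lambda)=\sum_{j=0}^\nu\frac{V_j}{(\mathrm i\lambda)^{j+1}} .$$
The function $X_V$ represents a change of the frequency response at the frequency $\lambda\Omega_N$.

Finally, the disturbance power needed to mask responses $X_1,\dots,X_r\in\mathbb C^{n\times m}$ at one frequency is the value of a semidefinite program over Hermitian matrices $\phi$:
$$\mathcal M(X_1,\dots,X_r)=\min\Big\{\operatorname{tr}\phi:\ \phi\succeq0,\ \sum_{a=1}^rX_a^H(I+\phi)^{-1}X_a\preceq I\Big\}. \tag{6}$$
For $\mathbf V=(V^1,\dots,V^r)\in\mathbb V^r$, set
$$\Psi(\mathbf V)=\int_0^\infty\lambda^{2s+2}\mathcal M\big(X_{V^1}(\lambda),\dots,X_{V^r}(\lambda)\big)d\lambda,\qquad 
\Lambda=\Big(\max_{\Psi(\mathbf V)\le1}\sum_{a=1}^r\ell_a(V^a)\Big)^2. \tag{7}$$

**Lemma 1.** *The map $\mathcal L$ is nonzero. If $s>\nu-1/2$, then $\{\Psi\le1\}$ is a compact convex neighborhood of the origin, and $0<\Lambda<\infty$.*

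The following theorem is our main result.

**Theorem 2.** *Let $\theta_0$ be controllable with index $\nu$, and let $s>\nu-1/2$. Then*
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac{\mathcal R_N(\mathcal B_\delta(\theta_0))}{\kappa_N}
=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac{\mathcal R_N(\mathcal B_\delta(\theta_0))}{\kappa_N}=\Lambda .$$

Thus there is no error floor, however large $L$ is. The size of the disturbance enters only through the factor $L^{(4\nu+4)/(2s+3)}$ in $\kappa_N$. To explain the rate, note that the perturbation $UJ$ changes the frequency response by $O(\omega^{-\nu-1})$. The disturbance can mask this change at low frequencies, and the sensor noise masks it at high frequencies. Since the disturbance does not know the input, it must cover the whole band up to order $\Omega_N$.

The next theorem treats the remaining values of $s$ and shows that randomization is needed.

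**Theorem 3.** *Let $\theta_0$ be controllable with index $\nu$, and let $\mathcal K=\mathcal B_\delta(\theta_0)$ with $\delta>0$ sufficiently small.*

1. *If $s=\nu-1/2$, then $\mathcal R_N(\mathcal K)\asymp1/\log N$.*
2. *If $0\le s<\nu-1/2$, then $\mathcal R_N(\mathcal K)\asymp1$.*
3. *For every $s\ge0$, any learner whose input is a deterministic function of time, possibly depending on $N$, has risk at least $cN^{-(s-\nu)_+/(s+1)}$ on $\mathcal K$.*

**Remark 2.** For $s>\nu-1/2$, the exponent in part 3 is strictly smaller than the one in (3). For $\nu-1/2\le s\le\nu$, random probing drives the risk to zero, while no deterministic sum of sinusoids does.

## IV. DATA-DRIVEN POLICY ITERATION WITH RANDOM-PHASE PROBING

Let $D=\dim\mathbb V$. A *design* consists of a band $[\lambda_-,\lambda_+]\subset(0,\infty)$ and the following functions on it:

- a piecewise constant Hermitian input spectrum $p(\lambda)\succ0$ of order $m$, with $\int\operatorname{tr}p\,d\lambda<1$;
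- piecewise smooth filters $G_1,\dots,G_D$ with values in $\mathbb C^{n\times m}$, such that the functionals
$$g_a(V)=\operatorname{Re}\int\operatorname{tr}(G_a^HX_Vp)\,d\lambda$$
form a basis of the dual of $\mathbb V$.

For example, take the band $[1,2]$, $p=I/(2m)$, and $G_a=X_{V^a}$ for any basis $(V^a)$ of $\mathbb V$. This design does not depend on the plant. For $d\le D$, put
$$W_d=\sum_{a\le d}G_apG_a^H,\qquad \mu_d=\sup_\lambda\frac{\lambda_{\max}(W_d(\lambda))}{\lambda^{2s+2}},\qquad \vartheta_d=\int\operatorname{tr}W_d\,d\lambda .$$
These two numbers measure the sensitivity to the disturbance and to the sensor noise. For any plant $\theta=[A,B]$, define also
$$Z_\theta=\begin{bmatrix}0&B&\cdots&A^{\nu-1}B\\ I_m&0&\cdots&0\end{bmatrix}.$$
This matrix has full row rank when the index of $\theta$ is at most $\nu$.

**Lemma 2.** *Under the assumptions of Theorem 2, for every $\eta>0$ there is a design with $g_a=\ell_a$ for $a\le r$ and $\mu_r+\vartheta_r\le\Lambda+\eta$. Moreover, $Z_{\theta_0}$ has a right inverse $S_0$ whose last $m$ rows are $[J,0]$.*

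**Procedure 2 (Policy Iteration with Random-Phase Probing).** Choose a design, a frequency $\Omega$, a weight matrix $S$ and a stabilizing gain $K_1$. Choose a window $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and mean value $\bar\chi>0$.

1. (Random phases) Let $\omega_k=2\pi k/T$ and $b=2\pi/(T\Omega)$, so that $\omega_k=bk\Omega$. For each integer $k$ with $bk$ in the band, factor $p(bk)=U_kU_k^H$, where $U_k$ has orthogonal columns. Set $u_k=U_k\zeta_k$, where all entries of all $\zeta_k$ are independent and uniform on the unit circle. For a matrix function $F$ on the band, write
$$\mathcal S_F(t)=\sqrt{2b/T}\,\operatorname{Re}\sum_kF(bk)u_ke^{\mathrm i\omega_kt},\qquad \psi_a=\chi\,\mathcal S_{G_a}.$$
Redraw the phases until
$$|(\psi_a,\mathcal S_{X_V})-\bar\chi g_a(V)|\le b^{1/4}|V|\quad\text{for all }a\le D,\ V\in\mathbb V. \tag{8}$$
2. (Experiment) Apply $u=\rho\,\mathcal S_{I}$. Let $\bar y(t)=y_l$ on $(t_{l-1},t_l]$.
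3. (Correlation) For a signal $f$, let $\mathcal C[f]$ be the unique $V\in\mathbb V$ with $(\psi_a,\mathcal S_{X_V})=(\psi_a,f)$ for all $a\le D$. Let $\mathcal D[f]$ have the blocks $\mathcal D_j[f]=\rho^{-1}\Omega^{j+1}\mathcal C_j[f]$. Solve the linear least-squares problem
$$\hat\theta=\arg\min_{[A',B']}\big|\mathcal D[\bar y-\mathcal I(A'\bar y+B'u)]\,S\big|. \tag{9}$$
4. (Policy iteration) Starting from $K_1$, perform $\lceil2\log_2\log_2N\rceil$ steps of Procedure 1 with $\hat\theta$ in place of $\theta$. Return the last gain, or $K_1$ if some step is undefined.

For large $\Omega$, (8) makes $\mathcal C$ well defined. The input energy equals $\rho^2b\sum_k\operatorname{tr}p(bk)$, which is below $\rho^2$ for large $\Omega$.

**Theorem 4.** *Let $s>\nu-1/2$.*

1. *Let $\mathcal K$ be a compact set of controllable plants of index at most $\nu$, all stabilized by $K_1$. For any design and window, with $S=I$ and $\Omega\asymp N^{1/(2s+3)}$, Procedure 2 has risk $O(\kappa_N)$ on $\mathcal K$.*
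2. *Let $\theta_0$ have index $\nu$ and be stabilized by $K_1$. For every $\eta>0$ there are a design, a window and $\delta>0$ with the following property. With $S=S_0$ and $\Omega=\Omega_N$, the risk on $\mathcal B_\delta(\theta_0)$ is at most $(\Lambda+\eta)\kappa_N$ for all large $N$.*

*In both cases, with probability $1-o(\kappa_N)$, every gain generated in Step 4 stabilizes the true plant.*

**Remark 3.** Part 1 uses $\nu$ and $s$, but needs neither a nominal model nor the values of $L$ and $\sigma$. Part 2 uses all of these. Its input is open loop, so near a known nominal model, feedback during the experiment cannot improve even the constant. Step 3 makes the method indirect, since the policies are evaluated on an instrumental-variable estimate. The lower bounds apply to direct and indirect methods alike.

## V. AN EXAMPLE

Consider $\dot x=ax+u+w$ with $Q=q>0$ and $R=1$. Here $\nu=r=1$ and $J=1$. With $\alpha=\sqrt{a^2+q}$,
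$$K^*=a+\alpha,\qquad \ell_1(V)=\ell V_1,\qquad \ell^2=\frac{(a+\alpha)^2}{2\alpha^3}.$$
Also $\mathcal M(X)=(|X|^2-1)_+$ and $|X_V(\lambda)|^2=V_0^2\lambda^{-2}+V_1^2\lambda^{-4}$. The maximum in (7) therefore has $V_0=0$. Writing $|V_1|=\lambda_*^2$, the constraint reads
$$\lambda_*^{2s+3}\Big(\frac1{2s-1}-\frac1{2s+3}\Big)\le1 .$$
For $s>1/2$ this gives
$$\Lambda=\frac{(a+\alpha)^2}{2\alpha^3}\Big(\frac{(2s-1)(2s+3)}4\Big)^{\frac4{2s+3}} .$$

The limiting optimal design is also explicit. On $(0,\lambda_*]$, take $p(\lambda)=(2s-1)\lambda^{2s-2}/\lambda_*^{2s-1}$ and $G_1(\lambda)=-\ell\lambda^2$. Then $g_1=\ell_1$, and
$$\mu_1=\frac{4\Lambda}{2s+3},\qquad \vartheta_1=\frac{(2s-1)\Lambda}{2s+3},$$
which add up to $\Lambda$. So the optimal probing spectrum is proportional to $\omega^{2s-2}$ up to the cutoff $\lambda_*\Omega_N$.

For $a=0$ and $q=s=T=L=\rho=\sigma=1$, we obtain $\Lambda\kappa_N=\frac12(5\pi/4)^{4/5}N^{-1/5}\approx1.49\,N^{-1/5}$. In the same setting, the risk of every deterministic input stays bounded away from zero by Theorem 3.

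## VI. CONCLUSION

For disturbances of Sobolev order $s>\nu-1/2$ that are fixed before the experiment, we have found the exact local minimax asymptotics of learning the continuous-time LQR from noisy state samples on a finite window. The disturbance need not be small, and policy iteration with random-phase probing approaches the limit. At $s=\nu-1/2$ only the order of the risk has been determined. Sharp constants under an amplitude bound on the input, and adaptation to an unknown $s$, are not treated here.

## APPENDIX

Let $\mathcal V_\theta f(t)=\int_0^te^{A(t-t')}f(t')dt'$. We use the following standard facts for $q\ge0$. The operators $\mathcal I$ and $\mathcal V_\theta$ map $H^q(0,T)$ boundedly into $H^{q+1}(0,T)$, uniformly for bounded $\theta$. Multiplication by $\chi\in C_c^\infty(0,T)$ maps $H^q(0,T)$ boundedly into the $T$-periodic space $H^q$. The step interpolant of $f$ at the points $t_l$ is within $(T/N)\|\dot f\|_0$ of $f$ in $L^2(0,T)$.

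**Lemma 3.** *Let $\mathcal K$ be a compact set of controllable plants, and let $\theta\in\mathcal K$.*

1. *The map $K^*$ is smooth near $\mathcal K$. For stabilizing $K$, $\mathcal E(K,\theta)=|R^{1/2}(K-K^*)Y_K^{1/2}|^2$, where $A_KY_K+Y_KA_K^T+I=0$.*
2. *For every $K$, $|K-K^*(\theta)|^2\le C(\mathcal E+\mathcal E^2)$, where $\mathcal E=\mathcal E(K,\theta)$.*
3. *Suppose $K_1$ stabilizes every plant in $\mathcal K$. There are $\delta_*>0$ and $i_0$ such that, if $|\hat\theta-\theta|\le\delta_*$, the iterates of Procedure 1 for $\hat\theta$ all stabilize $\theta$, and $|K_i-K^*(\hat\theta)|\le C2^{-2^{i-i_0}}$ for $i\ge i_0$.*

*Proof.* Smoothness follows from the implicit function theorem applied to the Riccati equation. With $E=K-K^*$, subtracting that equation from (1) gives
$$A_K^T(P_K-P^*)+(P_K-P^*)A_K+E^TRE=0. \tag{10}$$
This proves part 1. Since $|P_K-P^*|\le\mathcal E$, it also gives $|E|^2\le C(1+|E|)\mathcal E$, which proves part 2.

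By (10), $|K_{i+1}-K^*(\hat\theta)|\le C|K_i-K^*(\hat\theta)|^2$ for $(\hat\theta,K_i)$ near $(\theta,K^*(\theta))$. This is the quadratic convergence noted in [1], [3]. By Theorem 1, the iterates for $\theta$ are stabilizing and enter any prescribed neighborhood of $K^*(\theta)$ at some step $i_0$. The first $i_0$ iterates depend continuously on the plant. This proves part 3 near each $\theta$, and compactness completes the proof. ∎

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take $v\ne0$ in the range of $\Pi$. By (4), $(P^*)^{-1}vv^T$ has the form $UJ$. For this $U$,
$$\operatorname{tr}(B^T\dot P_UB)=2\int_0^\infty|v^Te^{A_*t}B|^2dt>0,$$
because $(A_*,B)$ is controllable. Hence $\mathcal L\ne0$.

The map $(X,\phi)\mapsto X^H(I+\phi)^{-1}X$ is jointly matrix convex, so $\mathcal M$ is convex. With $t=\sum_a|X_a|^2$,
$$t/m-1\le\mathcal M\le n(t-1)_+ . \tag{11}$$
The left inequality uses $I+\phi\preceq(1+\operatorname{tr}\phi)I$. The right one uses the feasible choice $\phi=(t-1)_+I$. In particular, $\mathcal M$ is finite and continuous.

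By (11), the integrand in (7) vanishes for large $\lambda$ and is $O(\lambda^{2s-2\nu})$ near zero. Thus $\Psi$ is finite and convex, with $\Psi(0)=0$. Also by (11), $\Psi$ tends to infinity along every ray. The remaining claims follow. ∎

*Proof of Lemma 2.* For $\tau>0$, consider the cells $[k\tau,(k+1)\tau)$ with $1\le k\le\tau^{-2}$. Let $\bar X_k(V)$ be the mean of $X_V$ on cell $k$. Let $v_\tau$ be the supremum of $\sum_a\ell_a(V^a)$ over $\mathbf V$, complex matrices $X_{ak}$ and $\phi_k\succeq0$, subject to
$$X_{ak}=\bar X_k(V^a),\qquad \sum_aX_{ak}^H(I+\phi_k)^{-1}X_{ak}\preceq I,\qquad \tau\sum_k(k\tau)^{2s+2}\operatorname{tr}\phi_k\le1 .$$

If feasible points $\mathbf V_\tau$ converge as $\tau\to0$, Fatou's lemma shows that their limit satisfies $\Psi\le1$. The feasible sets of $\mathbf V$ are convex and contain the origin. They are therefore uniformly bounded for small $\tau$: otherwise a sequence of them would meet a fixed sphere enclosing $\{\Psi\le1\}$ and disjoint from it. It follows that $\limsup_{\tau\to0}v_\tau\le\sqrt\Lambda$.

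Fix a small $\tau$. The program is convex and finite-dimensional. Slater's condition holds at $\mathbf V=0$, $X_{ak}=0$ and small $\phi_k\succ0$. Hence there are multipliers $F_{ak}$, $q_k\succeq0$ and $\mu\ge0$ such that, with $v=v_\tau$,
$$\begin{aligned}&2\sum_a\ell_a(V^a)+2\tau\sum_{a,k}\operatorname{Re}\operatorname{tr}F_{ak}^H\big(X_{ak}-\bar X_k(V^a)\big)\\&+\tau\sum_k\operatorname{tr}q_k\Big(I-\sum_aX_{ak}^H(I+\phi_k)^{-1}X_{ak}\Big)+\mu\Big(1-\tau\sum_k(k\tau)^{2s+2}\operatorname{tr}\phi_k\Big)\le2v\end{aligned} \tag{12}$$
for all $\mathbf V$, all $X_{ak}$ and all $\phi_k\succeq0$. Adding a small multiple of $I$ to each $q_k$ preserves (12) with an arbitrarily small increase of $v$. So assume $q_k\succ0$.

The left side of (12) is affine in $\mathbf V$ and bounded above. Therefore
$$\ell_a(V)=\tau\sum_k\operatorname{Re}\operatorname{tr}F_{ak}^H\bar X_k(V)\quad\text{for all }V\in\mathbb V. \tag{13}$$
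Put $M_k=\sum_aF_{ak}q_k^{-1}F_{ak}^H$ and $t=\tau\sum_k\operatorname{tr}q_k$. Substituting $X_{ak}=(I+\phi_k)F_{ak}q_k^{-1}$ in (12) gives
$$t+\mu+\tau\sum_k\operatorname{tr}M_k+\tau\sum_k\operatorname{tr}\phi_k\big(M_k-\mu(k\tau)^{2s+2}I\big)\le2v .$$
Since $\phi_k\succeq0$ is arbitrary, $M_k\preceq\mu(k\tau)^{2s+2}I$ and $\mu+\tau\sum_k\operatorname{tr}M_k\le2v-t$.

Take $t'$ slightly larger than $t$. On cell $k$, set $p=q_k/t'$ and $G_a=F_{ak}p^{-1}$ for $a\le r$. Then $\int\operatorname{tr}p<1$, $g_a=\ell_a$ by (13), and $W_r=t'M_k$. Hence $\mu_r+\vartheta_r\le t'(2v-t)$. Because $t(2v-t)\le v^2$, this can be made at most $\Lambda+\eta$.

The functionals $\ell_1,\dots,\ell_r$ are linearly independent, so they extend to a basis of the dual of $\mathbb V$. The form $\operatorname{Re}\int\operatorname{tr}(X_{V'}^HX_Vp)\,d\lambda$ is an inner product on $\mathbb V$. Each added functional is thus represented by a filter $G_a=X_{V'}$, which completes the design.

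Finally, write $Z_{\theta_0}=[Z',Z'']$, where $Z''$ consists of the last $m$ columns. The range of $Z'$ is the kernel of $[\Pi,0]$. By (4), $[\Pi,0](I-Z''[J,0])=0$. So $I-Z''[J,0]=Z'S'$ for some $S'$, and stacking $S'$ over $[J,0]$ gives $S_0$. ∎

### B. Proof of Theorem 4

Here $\theta=[A,B]$ is the true plant. Let $e=\bar y-x$. For $\Delta=[\Delta_A,\Delta_B]$, define
$$\upsilon=x_0+\mathcal Iw+e-A\mathcal Ie,\qquad \mathcal Z(\Delta)=\mathcal D[\mathcal I(\Delta_A\bar y+\Delta_Bu)].$$
Integrating (2) shows that, for $\theta'=[A',B']$,
$$\mathcal D[\bar y-\mathcal I(A'\bar y+B'u)]=\mathcal D[\upsilon]-\mathcal Z(\theta'-\theta). \tag{14}$$
The next lemma estimates both terms.

**Lemma 4.** *Fix a design and a window, and let $s\ge\nu-1/2$. The following hold as $N,\Omega\to\infty$, uniformly over bounded $\theta$ and admissible $(x_0,w)$.*

1. *A draw of the phases satisfies (8) with probability $1-o(1)$.*
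2. *For all $\Delta$, $|\mathcal Z(\Delta)-\Delta Z_\theta|\le(C\Omega^{-1/2}+\xi)|\Delta|$, where $\xi$ is a random variable with $\mathbb E\xi^2\le C\varepsilon\Omega^{2\nu}$.*
3. *There are numbers $w_k$, depending only on $w$ and $\chi$, with $\sum_{k\ge1}w_k^2\le L^2$ and the following property. Let $L_\Omega^2$ be the sum of $w_k^2$ over those $k$ with $bk$ in the band. Then, for $d\le D$,*
$$\mathbb E\sum_{a\le d}(\psi_a,\upsilon)^2\le(1+o(1))\Big[\vartheta_d\,\varepsilon+\frac{\pi\mu_d}{T\Omega^{2s+3}}\Big(L_\Omega+\frac C\Omega\Big)^2\Big]. \tag{15}$$
*Moreover, $\mathbb E(\psi_a,\upsilon)^4\le C(\varepsilon+\Omega^{-2s-3})^2$.*

*Proof. Part 1.* The mean of $(\psi_a,\mathcal S_{X_V})$ is
$$\bar\chi\, b\sum_k\operatorname{Re}\operatorname{tr}(G_a^HX_Vp)(bk)=\bar\chi g_a(V)+O(b|V|).$$
The variable is a polynomial of degree two in the phases and their conjugates, and distinct monomials are orthogonal. If $\chi_k$ are the Fourier coefficients of $\chi$, its variance is at most
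$$Cb^2|V|^2\sum_{k,k'}\big(|\chi_{k-k'}|^2+|\chi_{k+k'}|^2\big)\le Cb|V|^2,$$
because there are $O(1/b)$ frequencies. Chebyshev's inequality on a basis of $\mathbb V$ proves part 1. Conditioning on (8) therefore increases the expectation of a nonnegative variable by at most a factor $1+o(1)$. We may thus compute moments with independent phases.

*Preliminary bounds.* For every draw, $\mathcal S_{G_a}$ has $L^2$ norm at most $C$ and contains only frequencies of size at least $\lambda_-\Omega$. Parseval's identity applied to $\chi f$ gives, for each fixed $q\ge0$,
$$|(\psi_a,f)|\le C\Omega^{-q}\|f\|_q. \tag{16}$$
In particular, the adjoint of $\mathcal I$ satisfies $\|\mathcal I^*\psi_a\|_0\le C/\Omega$. On the event (8),
$$|\mathcal C[f]|\le C\max_a|(\psi_a,f)|,\qquad g_a(\mathcal C[f])=\bar\chi^{-1}(\psi_a,f)+O\big(b^{1/4}|\mathcal C[f]|\big). \tag{17}$$

Write $e=e'+e''$, where $e''=\sigma e_l$ on $(t_{l-1},t_l]$. Since $\|\dot x\|_0\le C$, we have $\|e'\|_0\le C/N$. Given the phases, $(f,e'')$ is a centered Gaussian variable with variance at most $\varepsilon\|f\|_0^2$. So for each fixed matrix $M$,
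$$\mathbb E(\psi_a,M\mathcal Ie)^2\le C|M|^2\varepsilon\,\Omega^{-2}. \tag{18}$$

*Part 2.* For large $\Omega$, write $x=\rho\,\mathcal S_F+z$ with $F(\lambda)=(\mathrm i\Omega\lambda I-A)^{-1}B$. Then $\dot z=Az+w$, and $|\mathcal S_F(0)|\le C\Omega^{-1/2}$. Hence $\|z\|_{s+1}\le C$. Integrating the periodic terms and expanding the resolvent gives
$$\mathcal I(\Delta_Ax+\Delta_Bu)=\rho\,\mathcal S_{X_V}+f_1+f_2,\qquad V_j=\Omega^{-j-1}(\Delta Z_\theta)_j .$$
Here $f_1$ is the tail of the expansion, with $\|f_1\|_0\le C\Omega^{-\nu-2}|\Delta|$. The function $f_2$ is $\Delta_A\mathcal Iz$ plus a constant of size $O(\Omega^{-1/2}|\Delta|)$, so $\|f_2\|_{s+2}\le C|\Delta|$.

By the definition of $\mathcal C$, we have exactly $\mathcal D[\rho\,\mathcal S_{X_V}]=\Delta Z_\theta$. By (16) and (17),
$$|\mathcal D[f_1+f_2]|\le C(\Omega^{-1}+\Omega^{\nu-s-1})|\Delta|\le C\Omega^{-1/2}|\Delta|.$$
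The remaining term is $\mathcal D[\Delta_A\mathcal Ie]$. Applying (18) to a basis of matrices bounds it by $\xi|\Delta|$ with $\xi$ as claimed.

*Part 3.* Extend $w$ to $\mathbb R$ with $\|w\|_s\le L$. Put $f=x_0+\mathcal Iw$ and $f_k=\widehat{\chi f}(\omega_k)$. Then $(\psi_a,f)=\sqrt{2b/T}\operatorname{Re}\sum_kf_k^HG_a(bk)u_k$. Since $f$ does not depend on the phases,
$$\mathbb E\sum_{a\le d}(\psi_a,f)^2=\frac bT\sum_kf_k^HW_d(bk)f_k\le\frac{\pi\mu_d}{T\Omega^{2s+3}}\cdot\frac2T\sum_k\omega_k^{2s+2}|f_k|^2. \tag{19}$$

Let $f^\circ$ and $w^\circ$ be the real functions with
$$\widehat{f^\circ}(\omega)=\mathbf 1_{|\omega|\ge1}\frac{\hat w(\omega)}{\mathrm i\omega},\qquad \widehat{w^\circ}(\omega)=|\omega|^{s+1}\widehat{f^\circ}(\omega).$$
Set $w_k^2=(2/T)|\widehat{\chi w^\circ}(\omega_k)|^2$. Parseval's identity gives $\sum_{k\ge1}w_k^2\le\|\chi w^\circ\|_0^2\le L^2$.

Each derivative of $f-f^\circ$ is uniformly bounded on $[0,T]$. Its contribution to the sequence $\omega_k^{s+1}f_k$ therefore has $\ell^2$ norm $O(1/\Omega)$ on the band. For $f^\circ$,
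$$\omega_k^{s+1}\widehat{\chi f^\circ}(\omega_k)-\widehat{\chi w^\circ}(\omega_k)=\frac1{2\pi}\int\hat\chi(\omega_k-\omega)\Big(\Big|\frac{\omega_k}\omega\Big|^{s+1}-1\Big)\widehat{w^\circ}(\omega)\,d\omega .$$
When $|\omega|\ge1$, the factor in parentheses has modulus at most $C\langle\omega_k-\omega\rangle^{s+2}/\omega_k$. To see this, treat $|\omega_k-\omega|\le\omega_k/2$ and its complement separately. As $\hat\chi$ decays rapidly, the integral is at most $C\Omega^{-1}\int\langle\omega_k-\omega\rangle^{-2}|\widehat{w^\circ}|\,d\omega$ in modulus. By the Cauchy–Schwarz inequality, its $\ell^2$ norm in $k$ is $O(1/\Omega)$. Hence
$$\frac2T\sum_k\omega_k^{2s+2}|f_k|^2\le(L_\Omega+C/\Omega)^2 .$$

The variables $(\psi_a,e'')$ are uncorrelated with $(\psi_a,f)$, and
$$\mathbb E\sum_{a\le d}(\psi_a,e'')^2\le\varepsilon b\sum_k\operatorname{tr}W_d(bk)=\varepsilon(\vartheta_d+o(1)).$$
The terms from $e'$ and $A\mathcal Ie$ have second moments $o(\varepsilon)$. This proves (15). The fourth-moment bound follows from Khintchine's inequality for $(\psi_a,f)$, from conditional Gaussianity for the terms in $e''$, and from the deterministic bound on $e'$. ∎

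*Proof of Theorem 4.* Put $\Xi=\rho^{-1}\Omega^{\nu+1}\max_a|(\psi_a,\upsilon)|$. Lemma 4 and (17) give
$$|\mathcal D_j[\upsilon]|\le C\Omega^{j-\nu}\Xi,\qquad \mathbb E\Xi^2\le C\kappa_N,\qquad \mathbb E\Xi^4\le C\kappa_N^2,\qquad \mathbb E\xi^2\le C\kappa_N\Omega^{-2}.$$
For each fixed $\delta'>0$, the event $\mathcal G=\{\xi\le\delta',\ \Xi\le\delta'\}$ thus has probability $1-o(\kappa_N)$. Its complement contributes $o(\kappa_N)$ to the risk.

*Part 1.* On $\mathcal K$ we have $|\Delta Z_\theta|\ge c|\Delta|$. For small $\delta'$ and large $N$, (9), (14) and Lemma 4 give $|\hat\theta-\theta|\le C\Xi$ on $\mathcal G$. By Lemma 3, all iterates then stabilize $\theta$, $|\hat K-K^*(\hat\theta)|=o(1/N)$, and
$$\mathcal E(\hat K,\theta)\le C\Xi^2+o(1/N)\quad\text{on }\mathcal G. \tag{20}$$
Taking expectations proves part 1.

*Part 2.* Use a design from Lemma 2, and take $\delta'$ sufficiently small compared with $\delta$. Since $Z_\theta S_0=I+O(\delta)$, the map $\Delta\mapsto\mathcal Z(\Delta)S_0$ is within $C\delta$ of the identity on $\mathcal G$ for large $N$. The minimum in (9) is then zero, and
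$$\hat\theta-\theta=\mathcal D[\upsilon]S_0+O(\delta\Xi)=[\mathcal D_\nu[\upsilon]J,\,0]+O(\delta\Xi).$$
The constants here do not depend on $\delta$. Lemma 3 again gives stability of all iterates. Together with (5), it yields on $\mathcal G$
$$\mathcal E(\hat K,\theta)^{1/2}\le|\mathcal L(\mathcal D_\nu[\upsilon])|+C\delta\,\Xi+o(1/N).$$
Since $g_a=\ell_a$ for $a\le r$,
$$|\mathcal L(\mathcal D_\nu[\upsilon])|^2=\rho^{-2}\Omega^{2\nu+2}\sum_{a\le r}g_a(\mathcal C[\upsilon])^2 .$$
Now apply (17), and then (15) with $L_\Omega\le L$ and $\pi L^2/(T\Omega_N^{2s+3})=\varepsilon$. The upper limit of the risk divided by $\kappa_N$ is at most
$$\big(\bar\chi^{-1}\sqrt{\mu_r+\vartheta_r}+C\delta\big)^2 .$$
Choose the design with $\mu_r+\vartheta_r$ close enough to $\Lambda$, then $\bar\chi$ close to one, and finally $\delta$ small. ∎

### C. Proof of Theorem 2

The upper bound is part 2 of Theorem 4, with $K_1=K^*(\theta_0)$. For the lower bound we draw the disturbance at random. From now on, $[A,B]=\theta_0$.

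Let $z$ be a real centered stationary Gaussian process, independent of the seed and of the sensor noise, with
$$\mathbb Ez(t)z(0)^T=\frac1{2\pi}\int\Phi(\omega)e^{\mathrm i\omega t}d\omega .$$
Assume that $\Phi\succeq0$ is bounded and compactly supported, with $\Phi(-\omega)=\overline{\Phi(\omega)}$. Then $z$ has smooth paths. For a plant $\theta=[A',B']$, choose
$$x_0=z(0),\qquad w=\dot z-A'z. \tag{21}$$
The state is then $x=x_\theta^u+z$, where $x_\theta^u=\mathcal V_\theta B'u$. The observations become
$$y_l=x_\theta^u(t_l)+z(t_l)+\sigma e_l . \tag{22}$$
The covariance $\Sigma$ of the stacked noise $(z(t_l)+\sigma e_l)_l$ is the same for all plants. For a function $f$ with stacked samples $\mathbf f$, write $\|f\|_\Sigma^2=\mathbf f^T\Sigma^{-1}\mathbf f$.

**Lemma 5.**

1. *For $f\in H^1(\mathbb R)$,*
$$\|f\|_\Sigma\le\Big(\frac1{2\pi}\int\hat f^H(\Phi+\varepsilon I)^{-1}\hat f\,d\omega\Big)^{1/2}+CN^{-1/2}\|f\|_1. \tag{23}$$
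2. *Fix any learner. In (22), replace $x_\theta^u$ by $f^u$ or by $\tilde f^u$, whose values at $t_l$ are bounded linear functions of $u|_{[0,t_l]}$. The Kullback–Leibler divergence between the two laws of the seed and data is $\frac12\mathbb E\|f^u-\tilde f^u\|_\Sigma^2$. In a family $f^u+\sum_ah_af_a^u$ of such responses, the score of $h_a$ has mean zero and second moment $\mathbb E\|f_a^u\|_\Sigma^2$.*

*Proof.* Split $f=f_1+f_2$ with $\hat f_2=\varepsilon(\Phi+\varepsilon I)^{-1}\hat f$. For $\mathbf a=(a_l)\in\mathbb R^{nN}$, let $\alpha(\omega)=\sum_la_le^{-\mathrm i\omega t_l}$. Then
$$\mathbf a^T\Sigma\mathbf a=\frac1{2\pi}\int\alpha^H\Phi\alpha\,d\omega+\sigma^2|\mathbf a|^2,\qquad \mathbf a^T\mathbf f=\frac1{2\pi}\int\alpha^H\Phi(\Phi+\varepsilon I)^{-1}\hat f\,d\omega+\mathbf a^T\mathbf f_2 .$$
The Cauchy–Schwarz inequality and maximization over $\mathbf a$ give
$$\|f\|_\Sigma^2\le\frac1{2\pi}\int\hat f^H\Phi(\Phi+\varepsilon I)^{-2}\hat f\,d\omega+\sigma^{-2}|\mathbf f_2|^2 .$$
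By the interpolation bound, $\sigma^{-1}|\mathbf f_2|\le\varepsilon^{-1/2}\big(\|f_2\|_0+(T/N)\|\dot f\|_0\big)$. This proves (23).

For part 2, condition on the seed. The value $f^u(t_l)$ is a function of $y_1,\dots,y_{l-1}$. The map $\mathbf y\mapsto\mathbf y-\mathbf f^u$ is therefore a triangular bijection preserving Lebesgue measure. So the density of $\mathbf y$ is the centered Gaussian density with covariance $\Sigma$, evaluated at $\mathbf y-\mathbf f^u$.

Write $\Sigma=FF^T$ with $F$ lower triangular. Then $\boldsymbol\zeta=F^{-1}(\mathbf y-\mathbf f^u)$ is standard Gaussian. Put $\mathbf d=F^{-1}(\tilde{\mathbf f}^u-\mathbf f^u)$. The log-likelihood ratio is $-\boldsymbol\zeta^T\mathbf d+|\mathbf d|^2/2$. Each entry of $\mathbf d$ is bounded and depends only on earlier entries of $\boldsymbol\zeta$. Hence $\boldsymbol\zeta^T\mathbf d$ is a sum of martingale differences, with mean zero and second moment $\mathbb E|\mathbf d|^2$. This gives the divergence. The score of $h_a$ is $\boldsymbol\zeta^TF^{-1}\mathbf f_a^u$, to which the same argument applies. ∎

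We now prove the lower bound for an arbitrary fixed $\delta>0$. Write $\Omega=\Omega_N$.

*Step 1: the disturbance spectrum.* Take $\mathbf V$ with $\Psi(\mathbf V)<1$ and with $v=\sum_a\ell_a(V^a)$ as close to $\sqrt\Lambda$ as desired. Multiplying every block $V_j^a$ on the right by $\Pi'$ preserves $v$, by (4), and does not increase $\Psi$. So assume $V_j^a\Pi'=V_j^a$.

Let $\phi(\lambda)$ be a measurable minimizer in (6) for $X_a=X_{V^a}(\lambda)$, for example the one of least norm. By (11), it is bounded away from $\lambda=0$ and vanishes for large $\lambda$. Fix $0<\gamma<\min\{1,s-\nu+1/2\}$ and a small $\lambda_0>0$. Set
$$\Phi(\omega)=\begin{cases}\varepsilon(\Omega/\langle\omega\rangle)^{2\nu+2+2\gamma}I,&0\le\omega<\lambda_0\Omega,\\ \varepsilon\,\phi(\omega/\Omega),&\omega\ge\lambda_0\Omega,\end{cases}$$
and extend it by conjugation to $\omega<0$. For $1\le q\le\nu+1+\gamma$, we have $\Phi+\varepsilon I\succeq c\varepsilon(\Omega/\langle\omega\rangle)^{2q}I$ and $\varepsilon\Omega^q\le C$. So (23), applied to an extension, gives for $f$ on $[0,T]$
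$$\|f\|_\Sigma\le C\varepsilon^{-1/2}\Omega^{-q}\|f\|_q,\qquad1\le q\le\nu+1+\gamma. \tag{24}$$

*Step 2: admissibility.* Choose $\tilde\chi\in C_c^\infty(\mathbb R)$ equal to one on $[0,T]$, with $\|\tilde\chi\|_0^2\,\Psi(\mathbf V)<T$. Then
$$\mathbb E\|\tilde\chi\dot z\|_s^2=\frac1{2\pi}\int\varpi(\omega)\langle\omega\rangle^{2s}\omega^2\operatorname{tr}\Phi(\omega)\,d\omega, \tag{25}$$
where
$$\varpi(\omega)=\frac1{2\pi}\int\frac{\langle\omega+\omega'\rangle^{2s}}{\langle\omega\rangle^{2s}}\,|\hat{\tilde\chi}(\omega')|^2d\omega' .$$
The function $\varpi$ is bounded and tends to $\|\tilde\chi\|_0^2$ at infinity. Using $\varepsilon\Omega^{2s+3}=\pi L^2/T$, we obtain
$$\limsup_N\mathbb E\|\tilde\chi\dot z\|_s^2\le L^2\,\frac{\|\tilde\chi\|_0^2\,\Psi(\mathbf V)}T+C\lambda_0^{2s+1-2\nu-2\gamma},$$
with $C$ independent of $\lambda_0$. This is less than $L^2$ for small $\lambda_0$.

Next,
$$o_N:=\sup_\omega\langle\omega\rangle^{2s+2}\lambda_{\max}(\Phi(\omega))\le C\big(\Omega^{-1}+\varepsilon\Omega^{2\nu+2+2\gamma}\big)\to0 .$$
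Multiplication by $\tilde\chi$ is bounded on $H^{-s}(\mathbb R)$. Hence the covariance operator of the Gaussian element $\tilde\chi\dot z$ of $H^s$ has norm at most $Co_N$. The variance of $\|\tilde\chi\dot z\|_s^2$ is at most twice this norm times (25), so it tends to zero. Also
$$\mathbb E\big(\|\tilde\chi z\|_s^2+|z(0)|^2\big)\le C\int\langle\omega\rangle^{2s}\operatorname{tr}\Phi\,d\omega\le Co_N .$$
Therefore, with probability tending to one, the pair (21) is admissible for all plants in $\mathcal B_\delta(\theta_0)$.

*Step 3: the family of plants.* Fix $\bar h>0$. For $h\in[-\bar h,\bar h]^r$, let $\theta(h)=\theta_0+\sum_ah_a[\Delta_A^a,\Delta_B^a]$, where
$$\Delta_A^a=\frac{\sqrt\varepsilon}\rho\sum_{j=1}^\nu\Omega^{j+1}V_j^aJA^{\nu-j},\qquad \Delta_B^a=\frac{\sqrt\varepsilon}\rho\,\Omega V_0^a .$$
Uniformly in $h$,
$$\kappa_N^{-1/2}(\theta(h)-\theta_0)\to\sum_ah_a[V_\nu^aJ,0]. \tag{26}$$
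In particular, $\theta(h)\in\mathcal B_\delta(\theta_0)$ for large $N$.

The derivative of $x_{\theta(h)}^u$ with respect to $h_a$ at $h=0$ is
$$f_a^u=\mathcal V_{\theta_0}(\Delta_A^ax_{\theta_0}^u+\Delta_B^au)=\frac{\sqrt\varepsilon}\rho\sum_{j=0}^\nu\Omega^{j+1}f_{aj}^u .$$
Here $f_{aj}^u$ is the response to $u$ of a fixed linear system with zero initial state. Its transfer function is $(\mathsf sI-A)^{-1}V_0^a$ for $j=0$, and $(\mathsf sI-A)^{-1}V_j^aJA^{\nu-j}(\mathsf sI-A)^{-1}B$ for $j\ge1$. By (4), it equals $V_j^a\mathsf s^{-j-1}+O(\mathsf s^{-j-2})$ at infinity.

Extend $u$ by zero, and let $\check f_{aj}^u$ be its response on $\mathbb R$ under the filter $V_j^a(\mathsf s+1)^{-j-1}$. Comparing relative degrees gives, on $[0,T]$ and for every permitted input,
$$\|f_{aj}^u\|_{j+1}\le C,\qquad\|f_{aj}^u-\check f_{aj}^u\|_{j+2}\le C. \tag{27}$$
Define $\check f_a^u$ from the $\check f_{aj}^u$ as $f_a^u$ is defined from the $f_{aj}^u$. By (24) with $q=j+1+\gamma$, we get $\|f_a^u-\check f_a^u\|_\Sigma\le C\Omega^{-\gamma}$.

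The Fourier transform of $\check f_a^u$ is $\rho^{-1}\sqrt\varepsilon\,\check X_a\hat u$, where
$$\check X_a(\omega)=\sum_{j=0}^\nu V_j^a\Big(\frac\Omega{1+\mathrm i\omega}\Big)^{j+1}.$$
We claim that, uniformly in $\omega$,
$$\sum_a\check X_a^H(I+\Phi/\varepsilon)^{-1}\check X_a\preceq(1+o(1))I .$$
For $\omega\ge\lambda_0\Omega$ this follows from (6), because $\check X_a(\omega)=X_{V^a}(\omega/\Omega)+O(1/\Omega)$. For $0\le\omega<\lambda_0\Omega$ and large $N$, we have $\Omega/\langle\omega\rangle\ge1/(2\lambda_0)$. The left side is then at most $C(2\lambda_0)^{2\gamma}I$, with $C$ independent of $\lambda_0$, and this is at most $I$ for small $\lambda_0$. Negative frequencies follow by conjugation.

Since $\|u\|_0\le\rho$ and $\|\check f_a^u\|_1\le C$, (23) now gives
$$\sup_u\sum_a\|f_a^u\|_\Sigma^2\le1+o(1). \tag{28}$$

*Step 4: linearization.* Put $\Delta_A(h)=\sum_ah_a\Delta_A^a$. The identity $\mathcal V_{\theta(h)}=\mathcal V_{\theta_0}+\mathcal V_{\theta(h)}\Delta_A(h)\mathcal V_{\theta_0}$ yields
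$$x_{\theta(h)}^u-x_{\theta_0}^u-\sum_ah_af_a^u=\mathcal V_{\theta(h)}\Delta_A(h)\sum_ah_af_a^u .$$
Apply (27) and (24) to each term, with $q=j+1$. The right side has $\Sigma$-norm at most $C|\Delta_A(h)|=O(\sqrt{\kappa_N})$. By Lemma 5 and Pinsker's inequality, the law of the seed and data in (22) is within $o(1)$ in total variation of their law in the *linear model* with response $x_{\theta_0}^u+\sum_ah_af_a^u$. This holds uniformly over $h$ and over learners.

*Step 5: reduction to estimation.* Let $\Gamma$ be the matrix with entries $\Gamma_{a'a}=\ell_{a'}(V^a)$, so that $\operatorname{tr}\Gamma=v$. Given the learner's output $\hat K$, form the vector with entries
$$\kappa_N^{-1/2}\operatorname{tr}\big(E_a^TR^{1/2}(\hat K-K^*(\theta_0))Y^{1/2}\big),\qquad a=1,\dots,r .$$
Let $\hat g$ be its projection onto the compact convex set $\Gamma[-\bar h,\bar h]^r$, whose diameter we call $d_0$. Uniformly in $\hat K$ and $h$,
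$$|\hat g-\Gamma h|^2\le\kappa_N^{-1}\min\{1,\mathcal E(\hat K,\theta(h))\}+o(1). \tag{29}$$
This is immediate if $\mathcal E>d_0^2\kappa_N$. Otherwise, Lemma 3 gives $\hat K-K^*(\theta(h))=O(\sqrt{\kappa_N})$ and
$$\mathcal E=|R^{1/2}(\hat K-K^*(\theta(h)))Y^{1/2}|^2+o(\kappa_N).$$
Then (29) follows from (5), (26) and Bessel's inequality.

Draw the $h_a$ independently of everything else, each with density $\bar h^{-1}\cos^2(\pi h_a/(2\bar h))$ on $[-\bar h,\bar h]$. This density has Fisher information $\pi^2/\bar h^2$. In the linear model, let $\mathsf S_a$ be the derivative with respect to $h_a$ of the logarithm of the joint density of $h$ and the data, given the seed. Following [20], integrate by parts to obtain
$$\mathbb E\sum_a(\hat g-\Gamma h)_a\,\mathsf S_a=\operatorname{tr}\Gamma=v .$$
Lemma 5 and (28) give $\mathbb E\sum_a\mathsf S_a^2\le1+r\pi^2/\bar h^2+o(1)$. By the Cauchy–Schwarz inequality,
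$$\mathbb E|\hat g-\Gamma h|^2\ge\frac{v^2}{1+r\pi^2/\bar h^2+o(1)} .$$

The loss on the left is at most $d_0^2$. By Steps 2 and 4, its expectation changes by $o(1)$ when we return to the model (22) and discard the inadmissible disturbances. Given $h$ and $z$, the plant and the pair (21) are deterministic, so the definition of the risk applies. Thus (29) gives
$$\liminf_N\frac{\mathcal R_N(\mathcal B_\delta(\theta_0))}{\kappa_N}\ge\frac{v^2}{1+r\pi^2/\bar h^2}.$$
Letting $\bar h\to\infty$ and $v\to\sqrt\Lambda$ completes the proof. ∎

### D. Proof of Theorem 3

*Upper bounds.* Part 2 needs none, since the risk is at most one. For part 1, run Procedure 2 with any design, $S=I$, $K_1=K^*(\theta_0)$ and $\Omega=2^j$. Draw $j$ uniformly from the integers in $[j_N/2,j_N]$, where $j_N=(\log_2N)/(2\nu+3)$.

The bound (20) holds for each such $\Omega$, and Chebyshev's inequality bounds the probability that $\mathcal G$ fails by $C\,\mathbb E(\Xi^2+\xi^2)$. Since $2s+3=2\nu+2$, Lemma 4 shows that the expected loss given $j$ is at most
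$$C\big(\varepsilon\Omega^{2\nu+2}+\Omega^{-2}+L_\Omega^2\big).$$
The first two terms are bounded by a negative power of $N$. Each frequency $\omega_k$ lies in $[\lambda_-2^j,\lambda_+2^j]$ for a bounded number of values of $j$. Hence the average of $L_\Omega^2$ over $j$ is at most $CL^2/\log N$, as required.

*A two-point bound.* By Lemma 1, choose $U$ with $\mathcal L(U)\ne0$. For small $\beta>0$, let $\theta_1=\theta_0+\beta[UJ,0]$. Then $|K^*(\theta_1)-K^*(\theta_0)|\ge c\beta$. By Lemma 3, every gain has truncated excess cost at least $c\beta^2$ for one of the two plants.

Suppose that under each plant we draw a disturbance that is admissible with probability at least $7/8$. Suppose also that the two laws of the seed and data are within $1/4$ in total variation. Then under one of the plants the loss is at least $c\beta^2$ with probability at least $3/8$. Discarding the inadmissible disturbances leaves probability at least $1/4$, so the risk is at least $c\beta^2/4$.

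By (4), $\|Jx_{\theta_0}^u\|_\nu\le C$. The difference of the two responses therefore satisfies
$$f^u=x_{\theta_1}^u-x_{\theta_0}^u=\beta\,\mathcal V_{\theta_1}UJx_{\theta_0}^u,\qquad\|f^u\|_{\nu+1}\le C\beta. \tag{30}$$

*Lower bounds in parts 1 and 2.* Use (21) under both plants, with
$$\Phi(\omega)=\beta_1^2\langle\omega\rangle^{-2\nu-2}\,\mathbf 1_{|\omega|\le N}\,I,\qquad 0<\beta_1\le1 .$$
As in (25),
$$\mathbb E\big(\|w\|_s^2+|x_0|^2\big)\le C\beta_1^2\int_{-N}^N\langle\omega\rangle^{2s-2\nu}d\omega .$$
Take $\beta_1^2=c_1/\log N$ if $s=\nu-1/2$, and $\beta_1^2=c_1$ if $s<\nu-1/2$. For small $c_1$, Markov's inequality gives admissibility with probability at least $7/8$.

Since $\Phi+\varepsilon I\succeq c\beta_1^2\langle\omega\rangle^{-2\nu-2}I$ for all $\omega$, (23) and (30) give $\|f^u\|_\Sigma\le C\beta/\beta_1$. Let $\beta$ be a small constant multiple of $\beta_1$. By Lemma 5 and Pinsker's inequality, the total variation distance is at most $1/4$. The two-point bound gives risk at least $c\beta_1^2$.

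*Part 3.* Now $f^u$ is deterministic. Extend it to $\mathbb R$ so that (30) holds, and set
$$\Omega=N^{1/(2\max(s,\nu)+2)},\qquad\beta=c_1\Omega^{-(s-\nu)_+}.$$
Let $z$ be the part of $f^u$ with frequencies $|\omega|\le\Omega$. Then
$$\|z\|_{s+1}\le Cc_1,\qquad\|f^u-z\|_0\le C\beta\,\Omega^{-\nu-1}=Cc_1N^{-1/2}.$$
Under $\theta_0$, use the pair (21) for this $z$, which is admissible for small $c_1$. Under $\theta_1$, use $x_0=0$ and $w=0$. The two states differ by $f^u-z$. By Lemma 5 with $\Phi=0$, the divergence between the two laws is at most $Cc_1^2$. For small $c_1$, the two-point bound gives risk at least $c\beta^2\asymp N^{-(s-\nu)_+/(s+1)}$. ∎
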